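# Persistency for the Potts Model with Bounded Data: Polynomial in the Plane, NP-Hard in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretized minimal partition problems are NP-hard for three or more labels, so one usually settles for relaxations and partial optimality. We determine how much of this hardness remains when the data term stays bounded by $M$ and only the grid is refined. Fix a neighborhood system and bounds on the edge weights. On an $N\times N$ grid, the problem with $k$ labels can be solved exactly, and all persistent variables found, in time $(kN)^{O(1+M)}$. It also has an exact convex relaxation of this size. On an $N\times N\times N$ grid the bound becomes $(kN)^{O((1+M)N)}$. For the nearest-neighbor discretization these bounds are close to optimal. Under the Exponential Time Hypothesis, the planar exponent cannot be $o(M)$, and in space time $2^{o(N/\log N)}$ does not suffice, even for three labels and a fixed $M$. In space it is NP-hard to find a single persistent variable with four labels, and no linear or semidefinite formulation of polynomial size is exact for all data below a certain fixed bound.

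## 1 Introduction

### 1.1 Problem Formulation

**Continuous model.** The minimal partition problem asks for a labeling $u:[0,1]^d\to\{1,\dots,k\}$, $d\ge2$, that minimizes

$$\mathcal H^{d-1}(S_u)+\int_{[0,1]^d} W^{u(x)}(x)\,dx. \tag{1.1}$$

Here $S_u$ is the interface between the classes and $W$ is a bounded data term. Since discretizations of (1.1) are considered intractable for $k\ge3$, Swoboda, Savchynskyy, Kappes and Schnörr [24] solve a convex relaxation. They ask which of its integral variables are *persistent*, that is, part of an optimal labeling, and how these can be recognized. The aim behind both questions is a complete global optimum.

The standard hardness proofs use data terms at least as strong as the edge weights. A discretization of (1.1) on a fine grid has much weaker ones. It is therefore not clear that resolution causes any difficulty. We show that the answer depends on the dimension.

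**Discrete model.** Let $\Omega=\{1,\dots,N\}^d$. The Potts energy of $u:\Omega\to\{1,\dots,k\}$ is

$$J(u)=\sum_{a\in\Omega}c^{u(a)}(a)+P(u),\qquad P(u)=\sum_{(a,b)\in E}\alpha_{a,b}\,[u(a)\ne u(b)]. \tag{1.2}$$

Throughout, $E$ contains the set $E_0$ of nearest-neighbor pairs, and every edge joins nodes at $\ell_\infty$-distance at most $R$. The weights satisfy $0\le\alpha_{a,b}\le\Lambda$ on $E$ and $\alpha_{a,b}\ge1$ on $E_0$. This covers the higher-connectivity discretizations of [2] and contrast-sensitive weights of bounded ratio.

Node $a$ represents a cell of side $1/N$. After multiplying (1.1) by $N^{d-1}$, the data term becomes $c_W(a)=N^{d-1}\int_{\mathrm{cell}(a)}W$. If $|W|\le M$, then $c=c_W$ satisfies

$$|c^l(a)|\le M/N\quad\text{for all } a \text{ and } l. \tag{1.3}$$

We call any data satisfying (1.3) *$M$-bounded*. No smoothness is assumed. All results below concern the discrete problem (1.2).

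### 1.2 Related Work and Contribution

With unrestricted data, minimizing (1.2) is NP-hard for $k\ge3$ [3, 6]. See [17] for the complexity of planar and other restricted energies.

**Partial optimality.** Kovtun's method [12], MQPBO [11], iterative pruning [24] and its successor [23] certify persistent variables, but may certify none. Guarantees such as those of [13] assume stability under perturbations of the weights. *In the plane we determine all variables in polynomial time for every fixed $M$. In space we show that, with four labels, no polynomial method can always determine even one, unless P = NP.*

**Convex relaxations.** The local relaxations of (1.1) are not exact in general [4], and rounding is guaranteed only up to a factor [16]. *For fixed $M$ we give an exact relaxation of polynomial size in the plane, and prove unconditionally that none exists in space.*

**Exact algorithms.** Dynamic programming across the grid takes time $k^{O(N^{d-1})}$. Polynomial algorithms exist when the layout of the classes is restricted in advance [8], or for planar graphs with terminals on few faces [6, 22]. We know of no earlier improvement for general bounded data. *For fixed $M$ and $k$ we lower the exponent from $N^{d-1}$ to $N^{d-2}\log N$, and show that the power $d-2$ is optimal for $d=3$ under the Exponential Time Hypothesis.*

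**Techniques.** Lemma 1 is a discrete form of the classical upper density estimate for minimal partitions [21]. Dynamic programming over rectangles with few boundary crossings goes back to the approximation schemes of Arora [1] and Mitchell [20]. Here the density estimate makes it exact. The passage to a linear program follows [18]. The lower bounds use paired calibrations [14] to design large families of minimizers. Lemma 4 is a variant of the three-page embedding of [7].

### 1.3 Organization

We present

- an exact algorithm and an exact relaxation for bounded data, in Section 2,
- lower bounds for algorithms, persistency methods and convex formulations, in Section 3.

All proofs are collected in Section 5.

### 1.4 Notation

A labeling is identified with its indicator vector $(u^l(a))$, so that $J(u)=\langle c,u\rangle+P(u)$. The convex hull of all labelings is $\Delta_k^\Omega$. An edge is *cut* if its ends have different labels.

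For $X\subseteq\Omega$, let $J_X$ be the part of (1.2) formed by the nodes and edges inside $X$. Let $\gamma_X(u)$ be the number of cut edges of $E_0$ inside $X$. Let $\delta X$ be the set of nearest-neighbor edges of $\mathbb Z^d$ with exactly one end in $X$. A *box* is a product of integer intervals, and its side lengths count nodes.

Constants in $O(\cdot)$, and those denoted $C$, depend only on $d$, $R$, $\Lambda$ and, in Section 3, a smoothness order $r$. Running times in Section 2 count arithmetic operations, and for rational input all numbers have polynomial length. ETH is the Exponential Time Hypothesis.

## 2 Exact Solution of the Discretized Potts Problem

The criterion of [24] compares a labeling of a subset with its competitors and charges the outgoing edges in the worst case. We use a comparison of the same kind to exclude dense interfaces.

**Definition 1.** *A labeling $u$ is* $D$-regular *if $\gamma_Q(u)\le Ds^{d-1}$ for every box $Q\subseteq\Omega$ with longest side $s$.*

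**Lemma 1.** *Let $c=c_0+c_1+c_2$, where*

- *(a) $c_0$ is $M$-bounded;*
- *(b) some $K$-regular labeling $v$ satisfies $v(a)\in\operatorname{argmin}_l c_1^l(a)$ for all $a$;*
- *(c) $\left|\sum_{a\in X}c_2^l(a)\right|\le\frac14|\delta X|$ for all $X\subseteq\Omega$ and all $l$.*

*Then every optimal labeling is $C(1+M+K)$-regular.*

For $M$-bounded data, take $c_1=c_2=0$ and $K=0$. A regular labeling can be cut apart recursively along slabs that meet little of its interface. We now describe all such decompositions.

**Definition 2.** *Fix an integer $\mu\ge0$. A* cap *of a box $Q$ consists of its $R$ outermost layers on one side, provided that this side is not on the boundary of $\Omega$. The* frame *$\partial Q$ is the union of the caps. A* state *is a pair $(Q,w)$, where $w$ labels $\partial Q$ and $\gamma_X(w)\le\mu$ for every cap $X$. Two kinds of* rules *apply to a state.*

- *Leaf. If all sides of $Q$ are at most $2R+1$, choose a labeling $w'$ of $Q$ extending $w$. The cost is $J_Q(w')$.*
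- *Split. Otherwise choose a slab $S$ of $R$ consecutive layers orthogonal to a longest side, avoiding the first and the last layer. Choose a labeling $w'$ of $S$ that agrees with $w$ and has $\gamma_S(w')\le\mu$. The rule produces the two proper sub-boxes $Q^-,Q^+$ with union $Q$ and intersection $S$, their frames labeled by $w$ and $w'$. The cost is $-J_S(w')$.*

*A* derivation *starts from $(\Omega,\varnothing)$ and applies one rule to this state and to every state produced.*

**Lemma 2.** *Splits produce states, and there are $(kN)^{O(1+\mu)}$ states and rules. Every derivation defines a labeling whose energy is the total cost of its rules. If $\mu\ge2RDN^{d-2}$, every $D$-regular labeling arises in this way.*

```
Algorithm 1: Finding an optimal labeling
Data:   the energy J and a regularity bound D
Result: an optimal labeling, if one of them is D-regular

mu = ceil(2 R D N^(d-2));
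for all states (Q,w), in order of increasing |Q| do
    V(Q,w) = minimum over all rules for (Q,w) of the cost of the rule
             plus the values V of the states it produces
             (infinity if there is no rule);
end
trace back the minimizing rules from (Omega, empty);
```

**Theorem 1.** *For $M$-bounded data, one can compute an optimal labeling, and for every node all labels that it takes in optimal labelings, in time*

$$(kN)^{O((1+M)N^{d-2})}. \tag{2.1}$$

*In the plane this is $(kN)^{O(1+M)}$.*

The same decomposition yields a relaxation for which the first question of [24] always has a positive answer.

**Theorem 2.** *For every $M$ there is a convex function $F$ on $\Delta_k^\Omega$, independent of $c$ and given by a linear program of size (2.1), with the following properties.*

1. *$F(u)\le P(u)$ for every labeling $u$.*
2. *For $M$-bounded $c$, the minimum of $\langle c,v\rangle+F(v)$ equals $\min J$, and its minimizers are exactly the convex combinations of optimal labelings.*

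*In particular, the integral part of every relaxed minimizer is persistent.*

Since $k$ does not enter the exponent, the class values need not be known in advance.

**Corollary 1.** *Let $d=2$, $\lambda\ge0$ and $I:\Omega\to\{0,\frac1g,\dots,1\}$. The piecewise constant Mumford–Shah energy*

$$\frac\lambda N\sum_{a\in\Omega}(f(a)-I(a))^2+\sum_{(a,b)\in E}\alpha_{a,b}\,[f(a)\neq f(b)]$$

*can be minimized exactly over all $f:\Omega\to\mathbb R$ in time $(gN)^{O(1+\lambda)}$.*

**Corollary 2.** *Let $d=2$ and let $c$ be as in Lemma 1, with $M$ and $K$ known. Then the conclusions of Theorem 1 hold with time $(kN)^{O(1+M+K)}$. The decomposition of $c$ need not be known.*

*Remark 1.* In Corollary 2, the part $c_1$ is a cartoon image of arbitrary contrast. Condition (c) holds whenever each $c_2^l$ is the discrete divergence of a field bounded by $1/4$, which is Meyer's model of texture [19].

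## 3 Lower Bounds

In this section $E=E_0$ and all weights are 1. Both hardness proofs pass through the following constraint problem.

**Definition 3.** *A* block system *lives on the grid $\{0,\dots,Bn-1\}^d$, divided into $B^d$ blocks of side $n$. It specifies*

- *for each block $\beta$ and direction $j$ a* type*, which is a pair $(L_{\beta,j},H_{\beta,j})$ of disjoint sets of labels;*
- *for each node a list of labels;*
- *for each edge whether it is* open *or* rigid*, all edges between blocks being rigid.*

*A labeling is* admissible *if it respects the lists, cuts no rigid edge, and satisfies $(u(a),u(a+e_j))\in L_{\beta,j}\times H_{\beta,j}$ on every cut edge of block $\beta$. The system also specifies a linear form $\ell$ in the indicator variables, with integer coefficients and nonnegative on admissible labelings. A* solution *is an admissible labeling with $\ell=0$.*

**Lemma 3.** *Fix $r\ge1$. For every block system there is a function $W\in C^r([0,1]^d;\mathbb R^k)$ with $|W|\le CB$ that depends only on $B$ and the types. Let $N=(2B+1)n$ and let $0<\varepsilon\le1/N$ be rational. In polynomial time one can compute data $c$ with $\|c-c_W\|_\infty\le\varepsilon$ and a number $\eta>0$ such that:*

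1. *Every solution, placed on fixed copies of the blocks in $\Omega$, extends to a labeling with $J=0$. All other labelings have $J\ge\eta$.*
2. *With one additional label, one can arrange instead that no optimal labeling uses this label if a solution exists, and that the only optimal labeling uses it everywhere otherwise.*

In the plane, a triple junction can impose an arbitrary relation between the positions of two straight interfaces. Data bounded by $M$ can hold of the order of $M^2$ junctions in place.

**Theorem 3.** *Let $d=2$ and assume ETH. For no function $f$ is there an algorithm that minimizes (1.2) for three labels and $M$-bounded data in time $f(M)N^{o(M)}$. With four labels, the same holds for finding one node together with a label that it takes in some optimal labeling.*

In space, each node of a junction line can impose its own constraint, and the three surfaces meeting there carry signals between the constraints. One fixed data term then suffices, up to an arbitrarily small perturbation.

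**Theorem 4.** *Let $d=3$. For every $r\ge1$ there is a function $W\in C^r([0,1]^3;\mathbb R^3)$ such that minimizing (1.2) is NP-hard already for data with $\|c-c_W\|_\infty\le N^{-r-1}$. Under ETH it cannot be done in time $2^{o(N/\log N)}$. With four labels and another fixed $W$, both statements hold for finding one node together with a label that it takes in some optimal labeling.*

The corresponding statement for convex methods needs no complexity assumption.

**Definition 4.** *A* convex formulation *is a compact convex set $\mathcal C$ with affine maps $u:\mathcal C\to\mathbb R^{\Omega\times k}$ and $p:\mathcal C\to\mathbb R$, all independent of $c$. It is* exact *for $c$ if $\min_{\mathcal C}(\langle c,u\rangle+p)=\min J$. If $\mathcal C$ is the feasible set of a linear or semidefinite program, its* size *is the number of inequalities or the order of the matrix variable, respectively.*

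**Theorem 5.** *Let $d=3$ and $k=3$. There is a constant $M_0$ such that, for infinitely many $N$, every linear formulation exact for all $M_0$-bounded data has size $2^{\Omega(N/\log^2N)}$. Likewise, for infinitely many $N$, every such semidefinite formulation has size $2^{N^{\Omega(1)}}$.*

*Remark 2.* The constructions use the fact that, on the nearest-neighbor graph, all monotone staircases with the same boundary have equal area. We do not prove lower bounds for other neighborhood systems or for the Euclidean problem (1.1).

## 4 Conclusion and Outlook

For planar images with a bounded data term, refining the grid costs only a polynomial factor. The exponent is governed by the strength of the data. For volumes with the nearest-neighbor discretization, refinement alone makes the problem hard. There, polynomial persistency methods must fail completely on some nearly smooth instances, unless P = NP.

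The exponent of Algorithm 1 is too large for practical use. A logarithmic gap remains in the exponent for $d=3$, and we have not proved a lower bound matching (2.1) for $d\ge4$. It would also be interesting to know whether Theorem 4 extends to every fixed neighborhood system.

## 5 Appendix

**Lemma 1.**

*Proof.* Let $u$ be optimal and let $Q$ have longest side $s$. Let $u'$ equal $v$ on $Q$ and $u$ elsewhere. We bound the contributions to $J(u')-J(u)$.

The edges leaving $Q$ have total weight at most $Cs^{d-1}$. Inside $Q$, the labeling $u$ pays at least $\gamma_Q(u)$. If $v$ cuts an edge of $E$ inside $Q$, it cuts an edge of $E_0$ on a shortest lattice path between its ends. This path stays in $Q$, and each edge of $E_0$ serves boundedly many edges of $E$. So $v$ pays at most $C\gamma_Q(v)\le CKs^{d-1}$ inside $Q$.

The term $c_0$ increases by at most $2Ms^d/N\le2Ms^{d-1}$, and the term $c_1$ does not increase. For any labeling $w$, condition (c) gives

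$$\Big|\sum_{a\in Q}c_2^{w(a)}(a)\Big|\le\frac14\sum_l\big|\delta(Q\cap w^{-1}(l))\big|=\frac12\gamma_Q(w)+\frac14|\delta Q|.$$

Apply this to $u$ and $v$ and add up:

$$0\le J(u')-J(u)\le-\tfrac12\gamma_Q(u)+C(1+M+K)s^{d-1}.\qquad\square$$

**Lemma 2.**

*Proof.* In a split, $S$ is a cap of both $Q^-$ and $Q^+$. Each of their other caps is contained in a cap of $Q$. So both results are states. Moreover $\partial Q\subseteq\partial Q^-\cup\partial Q^+$.

A cap or slab is connected in $E_0$, so fix a spanning tree of it. A labeling is determined by the label of the root and the list of cut tree edges with their new labels. Hence at most $k(1+kN^d)^\mu$ labelings cut at most $\mu$ edges, and they can be enumerated in comparable time. There are at most $N^{2d}$ boxes. Each has at most $2d$ caps and $dN$ slabs, and a leaf has at most $k^{(2R+1)^d}$ labelings. This gives the count.

No edge jumps over $R$ consecutive layers, so every edge inside $Q$ lies in $Q^-$ or $Q^+$. Therefore

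$$J_Q=J_{Q^-}+J_{Q^+}-J_S. \tag{5.1}$$

By induction on $|Q|$, the rules applied to a state $(Q,w)$ and its descendants define a labeling of $Q$ extending $w$, because the labelings of $Q^-$ and $Q^+$ both equal $w'$ on $S$. By (5.1), their total cost is its energy $J_Q$.

Finally let $u$ be $D$-regular and let $Q$ have longest side $s\ge2R+2$. Then $Q$ contains $\lfloor(s-2)/R\rfloor\ge s/(2R)$ disjoint slabs of the required form. One of them has $\gamma_S(u)\le2RDs^{d-2}\le\mu$. Choosing such a slab at every step, and $w'=u$ in every rule, derives $u$. $\square$

**Theorem 1.**

*Proof.* Run Algorithm 1 with $D=C(1+M)$. It computes the cheapest derivation. By Lemmas 1 and 2, all optimal labelings are derivable, so the result is optimal and the time is (2.1).

To test whether node $a$ takes label $l$ in some optimal labeling, delete the leaf rules that give $a$ another label and run the algorithm again. The answer is yes exactly if the value is unchanged. $\square$

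**Theorem 2.**

*Proof.* Take the states and rules for the bound $M+1$. Introduce a variable $f_\rho\ge0$ for each rule $\rho$, and for each state $\sigma$ the equation

$$\sum_{\rho\text{ applied to }\sigma}f_\rho=[\sigma=(\Omega,\varnothing)]+\sum_{\rho\text{ produces }\sigma}f_\rho.$$

The rule counts of any derivation are feasible. Conversely, given a feasible $f$, grow a random derivation by choosing the rule at each state with probability proportional to $f_\rho$. By induction over decreasing $|Q|$, rule $\rho$ is used $f_\rho$ times in expectation. So $f$ is a convex combination of the rule counts of derivations.

By (5.1), the indicator vector and the value $P$ of a derived labeling are linear functions of the rule counts. Call them $u(f)$ and $p(f)$. The pairs $(u(f),p(f))$ thus form the convex hull of the pairs $(u,P(u))$ with $u$ derivable. Define

$$F(v)=\min_f\ p(f)+\frac{M+1}N\,\|v-u(f)\|_1.$$

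For a labeling $v$, consider the $(M+1)$-bounded data $\hat c=\frac{M+1}N(1-2v)$. Every labeling $u$ satisfies $\langle\hat c,u-v\rangle=\frac{M+1}N\|u-v\|_1$. A labeling $u$ that is optimal for $\hat c$ is derivable, and its optimality gives

$$F(v)\le P(u)+\tfrac{M+1}N\|u-v\|_1\le P(v).$$

This is the first property. For $M$-bounded $c$, any $v\in\Delta_k^\Omega$ and any feasible $f$,

$$\langle c,v\rangle+p(f)+\tfrac{M+1}N\|v-u(f)\|_1\ \ge\ \langle c,u(f)\rangle+p(f)+\tfrac1N\|v-u(f)\|_1\ \ge\ \min J.$$

Equality throughout forces $v=u(f)$, with $f$ a convex combination of derivations of optimal labelings. Since all optimal labelings are derivable, every convex combination of them attains equality. $\square$

**Corollary 1.**

*Proof.* Replacing $f$ on each of its level sets by the mean of $I$ increases neither term. These means have the form $i/(gj)$ with $1\le j\le N^2$ and $0\le i\le gj$. Take these $O(gN^4)$ numbers as labels. The resulting data are $\lambda$-bounded, and Theorem 1 applies. $\square$

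**Corollary 2.**

*Proof.* Repeat the proof of Theorem 1 with $D=C(1+M+K)$. $\square$

**Lemma 3.**

*Proof.* Divide $[0,1]$ into $2B+1$ equal intervals. Call the even-numbered ones $I_1,\dots,I_B$ and the others *gaps*. The nodes whose cells lie in $I_{\beta_1}\times\dots\times I_{\beta_d}$ form the copy of block $\beta$. The *stretching* of an admissible labeling places it on these copies and continues it constantly across the gaps. This is consistent because edges between blocks are rigid.

Choose $C^{r+1}$ functions $\psi_1,\dots,\psi_B,\chi:[0,1]\to[0,1]$, piecewise polynomial with rational coefficients and with first derivatives $O(B)$, such that:

- $\sum_b\psi_b=1$, with $\psi_b=1$ on $I_b$ and $\psi_b=0$ outside $I_b$ and its two neighboring gaps;
- $\chi=1$ outside the first and the last gap, and $\chi(0)=\chi(1)=0$.

Let $\sigma^l_{\beta,j}$ be $0$ for $l\in L_{\beta,j}$, $1$ for $l\in H_{\beta,j}$, and $\frac12$ otherwise. Put

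$$\xi_j(x)=\chi(x_j)\sum_\beta\sigma_{\beta,j}\prod_i\psi_{\beta_i}(x_i)\in[0,1]^k,\qquad W=\sum_j\partial_j\xi_j.$$

Then $W\in C^r$ and $|W|\le CB$. For an edge $e=(a,a+e_j)$, let $q_e$ be the mean of $\xi_j$ over the common face of the two cells. Set $q_e=0$ for edges leaving $\Omega$. By the divergence theorem,

$$c_W(a)=\sum_j\big(q_{(a,a+e_j)}-q_{(a-e_j,a)}\big). \tag{5.2}$$

Call an edge in direction $j$ *locked* if it is a copy of a rigid edge inside a block, or if the $j$-th coordinates of its two cells do not lie in a common $I_b$. Let $\theta=\varepsilon/(2d+3)$. Multiply $q_e$ by $1-\theta$ on locked edges, and define $c$ by the right side of (5.2). Add $\theta$ to $c^l(a)$ whenever $a$ is a copy of a node whose list omits $l$. Summation by parts gives

$$J(u)=\sum_{e=(a,b)}\Big([u(a)\ne u(b)]-q_e^{u(b)}+q_e^{u(a)}\Big)+\theta\cdot\#\{\text{violated lists}\}, \tag{5.3}$$

where $b=a+e_j$ for an edge in direction $j$.

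All terms in (5.3) are nonnegative. A cut locked edge contributes at least $\theta$. A cut copy of an open edge that violates its type contributes at least $\frac12$. So $J(u)\ge\theta$ unless $u$ is the stretching of an admissible labeling.

Now let $u$ be such a stretching, and let $e=(a,b)$ be a cut edge in direction $j$. It is not locked. Hence $q_e$ is a convex combination of vectors $\sigma_{\beta,j}$, over blocks $\beta$ into whose copy $e$ can be translated across gaps in the directions other than $j$. These translations preserve the labels of its ends. So $(u(a),u(b))\in L_{\beta,j}\times H_{\beta,j}$ for all these blocks, and the term of $e$ vanishes. Thus $J(u)=0$.

Finally add $\eta\ell$, evaluated on the copies, with $\eta=\theta/(2\|\ell\|_1+2)$. Here $\|\ell\|_1$ is the sum of the absolute values of the coefficients. Stretched solutions keep energy $0$. Other stretchings have energy at least $\eta$, and all remaining labelings at least $\theta/2\ge\eta$. The data differ from $c_W$ by at most $(2d+2)\theta$. This proves the first part.

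For the second part, add a new label to all lists and to no type. The only new solution is the constant labeling with this label. Apply the first part, and then add $\eta/2$ to the cost of the new label at one node. The constant labeling now has energy $\eta/2$, so it is optimal, and uniquely so, exactly if the original system has no solution. $\square$

**Theorem 3.**

*Proof.* We use the lower bound for Grid Tiling [5, Theorem 14.28] in the following form. Under ETH, no algorithm decides in time $g(\kappa)n^{o(\kappa)}$ whether a system of binary constraints on the edges of the $\kappa\times\kappa$ grid graph, with $n-1$ values per variable, is satisfiable.

Take the labels modulo 3. For integers $x,y$, let $\phi(x,y)=x+y-1$ if $x-y\equiv1,2\pmod 4$, and $\phi(x,y)=x+y$ otherwise. Use the lists to fix the four corner nodes of block $(x,y)$ to $\phi(x,y)$, $\phi(x+1,y)$, $\phi(x,y+1)$ and $\phi(x+1,y+1)$. With $s=x+y$, these labels are:

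| $x-y \bmod 4$ | lower left | lower right | upper left | upper right |
|---|---|---|---|---|
| 0 | $s$ | $s$ | $s+1$ | $s+2$ |
| 1 | $s-1$ | $s$ | $s+1$ | $s+1$ |
| 2 | $s-1$ | $s+1$ | $s$ | $s+1$ |
| 3 | $s$ | $s+1$ | $s$ | $s+2$ |

In each case all three labels occur, and two adjacent corners agree. All other lists are full, and all edges inside blocks are open.

For residue 3, choose the type $(\{s\},\{s+1,s+2\})$ horizontally and $(\{s+1\},\{s+2\})$ vertically. In an admissible labeling, label $s$ then fills the columns up to some position $X$. To the right of these, each row is constant, with label $s+1$ up to some position $Y$ and label $s+2$ above. So the admissible labelings of the block are the T-shaped ones, one for each pair $(X,Y)\in\{0,\dots,n-2\}^2$. Treat the other residues by rotation and reflection. In each block, $X$ denotes the position of the vertical interface and $Y$ that of the horizontal one.

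Horizontally adjacent blocks must have equal $Y$, unless their common side has a single label. That happens when the left block has residue 2. So there is one variable $Y$ for each horizontal run of four blocks with residues $3,0,1,2$. Similarly there is one variable $X$ for each vertical run with residues $0,3,2,1$. No other condition is imposed.

Each block belongs to one horizontal and one vertical run. For residues $0,1,2,3$, the center of the vertical run minus the center of the horizontal run is

$$(-\tfrac12,\tfrac32),\quad(\tfrac12,-\tfrac32),\quad(\tfrac32,-\tfrac12),\quad(-\tfrac32,\tfrac12).$$

So every run meets four others, at offsets $\pm v_1,\pm v_2$ for two fixed independent vectors. For a suitable $B=O(\kappa)$, the graph whose vertices are runs and whose edges are blocks therefore contains the $\kappa\times\kappa$ grid graph.

In each block, some label $l$ occupies exactly one of the four quadrants determined by $(X,Y)$. In the coordinates of the block,

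$$u^l(i+1,j+1)-u^l(i,j+1)-u^l(i+1,j)+u^l(i,j)=\pm[(X,Y)=(i,j)],$$

with a sign that depends only on the quadrant. Summing over forbidden pairs gives a linear form $\ell$ that counts the violated constraints.

Lemma 3, with $r=1$ and $\varepsilon=1/N$, now yields an instance with $M=O(\kappa)$ and $N=O(\kappa n)$. Its minimum is $0$ exactly if the constraints are satisfiable. With four labels, one persistent label decides satisfiability by the second part of Lemma 3. An algorithm with time $f(M)N^{o(M)}$ would contradict the cited bound. $\square$

Theorems 4 and 5 need two further lemmas. A *book of length $\nu$* has Boolean variables $w_i(s)$ for $i\in\{1,2,3\}$ and $s\in\{1,\dots,\nu\}$, with these constraints:

- For each $s$, the values $w_1(s),w_2(s),w_3(s)$ are not all equal (NAE).
- For each $i$, the function $w_i$ is constant on the classes of a given noncrossing partition of $\{1,\dots,\nu\}$.
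- Some variables have prescribed values.

Noncrossing means that there are no $s_1<s_2<s_3<s_4$ with $s_1,s_3$ in one class and $s_2,s_4$ in another.

**Lemma 4.** *From a 3-CNF formula with $m\ge2$ clauses one can construct in polynomial time a book of length $O(m\log m)$ whose solutions project, on designated variables, exactly onto the satisfying assignments.*

*Proof.* Replace each clause $x\vee y\vee z$ of three literals, possibly repeated, by $\mathrm{NAE}(x,y,t)$ and $\mathrm{NAE}(\neg t,z,0)$ with a new variable $t$. A suitable value of $t$ exists exactly if the clause holds.

Build the book from left to right, keeping a stack of classes for each $i$. We may push a new class, possibly with a prescribed value, or pop a class for good. We may also create the next position $s$, which joins the top class of each stack. The resulting partitions are noncrossing.

To copy the negation of the top of stack $i$ onto stack $j$, push a new class on $j$. Then create two positions, with the constants $0$ and $1$ temporarily on top of the third stack. The two NAE constraints say precisely that the two classes have different values. Two negated copies, via the third stack, give a plain copy. So with at most four positions we can copy or move the top of one stack to another, with or without negation.

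For each variable, and for the constant $0$, push a class on stack 2. Copy it to stack 1 once per occurrence, with the appropriate sign, and pop it.

Next sort stack 1 by the number of the NAE constraint to which each occurrence belongs. For each binary digit, starting with the lowest, distribute the items to stacks 2 and 3 according to that digit and move them back. Each pass preserves the order within the two groups, so $O(\log m)$ passes suffice.

Finally, for each constraint, move two of the three top items to stacks 2 and 3, create a position, and pop all three. $\square$

**Lemma 5.** *For every book of length $\nu$ one can construct in polynomial time a block system with $d=k=3$, $B=2$, $n=4\nu+2$ and $\ell=0$, whose types do not depend on the book. Its solutions project, on designated indicator variables, exactly onto the solutions of the book.*

*Proof.* Read the indices of labels and directions modulo 3. For $x\in\{0,\dots,2n-1\}^3$ put

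$$t_i(x)=\min(x_i,n-1)+\max(x_{i-1}-n,0).$$

Call $\min_it_i(x)$ the *level* of $x$, and let $T(x)$ be the set of minimizing indices.

Along an edge between blocks, no $t_i$ changes. Along an edge in direction $j$ inside a block, exactly one of them increases by 1, namely $t_j$ if $x_j<n$ and $t_{j+1}$ otherwise. Call its index $i$ *active*, and choose the type $(\{i\},\{i+1,i+2\})$.

*Step 1: the basic system.* Give each node the list $T(x)$, and let all edges inside blocks be open. An open edge $(a,b)$ with active label $i$ demands $u(b)=u(a)$ whenever $u(a)\ne i$. In that case $T(b)=T(a)\setminus\{i\}$. So the demand holds automatically unless $T(a)$ contains both inactive labels, and then we call the edge *critical*.

The *default* labeling, which takes the smallest element of $T(x)\subseteq\{1,2,3\}$, meets all demands. Critical edges and edges between blocks join nodes of equal level, so different levels can be labeled independently.

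*Step 2: one level.* Let $h\le n-2$. Since $t_i(x)\le n-2$ implies $x_i\le n-2$, the nodes of level $h$ with more than one permitted label are the following.

- The *spine node* $(h,h,h)$ has list $\{1,2,3\}$.
- For each $i$, the *ray* $x_i=x_{i+1}=h<x_{i+2}\le n-1$ has list $\{i,i+1\}$.
- For each $i$, the *page nodes* $A_i(y,z)$ have list $\{i,i+1\}$. They are given by $(x_i,x_{i+1},x_{i+2})=(y,\,y+z,\,n+z)$ with $y,z\ge0$ and $y+z=h$.

The critical edges are those along the rays and those from the spine node to the rays. There are none at page nodes, since label $i+2$ is neither active nor permitted there. Among these nodes, the only edges between blocks join the end of ray $i$ to $A_i(h,0)$.

So ray $i$ and $A_i(h,0)$ carry one common label. Write $w_i=1$ if it is $i$, and $w_i=0$ if it is $i+1$. The spine node can take label $l$ exactly if rays $l$ and $l-1$ both carry $l$, that is, if $w_l=1$ and $w_{l-1}=0$. Such an $l$ exists exactly if $w_1,w_2,w_3$ are not all equal. Page nodes with $z\ge1$ are so far unconstrained.

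We use level $2s$ for position $s$ of the book, so that $w_i(s)=u^i(A_i(2s,0))$. Prescribed values are imposed by shortening the lists of these nodes.

*Step 3: connectors.* For $y,z\ge1$ with $y+z\le n-2$, let $Z_i(y,z)$ be the node

$$(x_i,x_{i+1},x_{i+2})=(y,\ y+z-1,\ n+z).$$

All six of its neighbors lie in its block. Three of them are $A_i(y,z)$, $A_i(y-1,z)$ and $A_i(y,z-1)$. The other three have list $\{i+1\}$. Two of those follow it along edges with active label $i$, and one precedes it along an edge with active label $i+1$. These three edges therefore allow both labels $i$ and $i+1$ at $Z_i(y,z)$.

To *install* $Z_i(y,z)$, give it the list $\{i,i+1\}$ and make its edges to the three page nodes rigid. The only effect is that these four nodes must have the same label.

*Step 4: the partitions.* Let $\Gamma$ be a class of the $i$-th partition with at least two elements, and put $\rho=2(\max\Gamma-\min\Gamma)$. Install $Z_i(y,z)$ for all $(y,z)$ in the comb

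$$\{(2s,z):s\in\Gamma,\ 1\le z\le\rho\}\ \cup\ \{(y,\rho):2\min\Gamma\le y\le2\max\Gamma\}.$$

This is possible because $y+z\le4\nu=n-2$. The comb is connected, and neighboring connectors share a page node. So all page nodes that it touches must have the same label. Those with $z=0$ are exactly the nodes $A_i(2s,0)$ with $s\in\Gamma$.

Two noncrossing classes either have disjoint ranges, or one lies between consecutive elements of the other. In both cases their combs are at $\ell_\infty$-distance at least 2, so they touch disjoint sets of page nodes.

Consequently every admissible labeling yields a solution of the book. Conversely, given a solution, label the spine nodes, rays and nodes $A_i(2s,0)$ of the levels $2s$ as in Step 2. Give each comb and its page nodes the label of its class, and all other nodes the default label. By Steps 1–3 this labeling is admissible. $\square$

**Theorem 4.**

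*Proof.* Apply Lemmas 4 and 5 to a 3-CNF formula with $m$ clauses, and then Lemma 3 with $\varepsilon=N^{-r-1}$. This gives an instance with $N=5n=O(m\log m)$ whose minimum is $0$ exactly if the formula is satisfiable. Since $B$ and the types are fixed, so is $W$. This proves NP-hardness.

Under ETH, satisfiability cannot be decided in time $2^{o(m)}$ [10], which excludes time $2^{o(N/\log N)}$. With four labels, the second part of Lemma 3 shows that any one persistent label decides satisfiability. $\square$

**Theorem 5.**

*Proof.* Let $W$ be the three-label function of Theorem 4 for $r=1$, and let $M_0=\|W\|_\infty+2$. Take a satisfiable formula, and let $c$ be the data constructed from it. They are $(M_0-1)$-bounded.

Let $\mathcal C$ be exact for all $M_0$-bounded data, and let $\mathcal C^*$ be its set of minimizers for $c$. For any direction $h$, exactness holds for $c+\tau h$ when $\tau\ge0$ is small. Take right derivatives at $\tau=0$ on both sides, using Danskin's formula for a minimum over a compact set:

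$$\min_{\mathcal C^*}\langle h,u\rangle=\min\{\langle h,u\rangle:\ u\text{ is an optimal labeling for }c\}.$$

Since $h$ is arbitrary, $u(\mathcal C^*)$ is the convex hull of the optimal labelings. By Lemmas 3–5, it projects onto the convex hull of the satisfying assignments. The set $\mathcal C^*$ arises from $\mathcal C$ by adding one linear equation. So this polytope has an extended formulation no larger than $\mathcal C$.

By [9, Theorem 1 and the remark after it], there are infinitely many graphs of bounded degree, on $m$ nodes, whose independent set polytopes need linear extended formulations of size $2^{\Omega(m/\log m)}$. Independent sets are described by $O(m)$ clauses, so $N=O(m\log m)$. This gives the bound $2^{\Omega(N/\log^2N)}$.

By [15, Theorem 1.1], the polytope $\operatorname{conv}\{xx^\top:x\in\{0,1\}^m\}$ needs semidefinite extended formulations of size $2^{\Omega(m^{2/13})}$. Its vertices are described by $O(m^2)$ clauses, so $N=O(m^2\log m)$. This gives the bound $2^{N^{\Omega(1)}}$. $\square$
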